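\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\e}{\varepsilon}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{claim}[thm]{Claim}
\newtheorem{corol}[thm]{Corollary}
\newtheorem{defin}[thm]{Definition}
\newtheorem{question}[thm]{Question}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Reed-Muller subcodes for random erasures and errors\\ below the critical degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

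\begin{abstract}
Let $C$ be an arbitrary $k$-dimensional space of $m$-variate polynomials of degree at most $r$ over $GF(2)$, used as a code of length $n=2^m$. How large can $r$ be before random errors become harder for $C$ than random erasures, on channels of equal capacity? We show that, to first order, the critical degree is $\frac12\log_2 k$.

Fix $\gamma>0$, and suppose that $k$ is large and $k\ge 4^{(1+\gamma)r}$. Then maximum-likelihood decoding of $C$ has the same sharp threshold on all binary memoryless symmetric channels. The threshold capacity is the largest ratio $\dim D/|\supp D|$ over the subcodes $D$ of $C$, and the relative width of the transition is polynomially small in $k$. No symmetry of $C$ is assumed, and $r$ may be linear in $m$. At $k=4^r$ there are codes whose thresholds for errors and for erasures differ by a constant factor.

For every $m$ and $r$ we also bound the conditional entropy of the codeword in terms of the generalized Hamming weights of $C$, and we find exactly the degrees for which the resulting asymptotic formula holds for all codes. In the range $k\ge4^{(1+\gamma)r}$, $k\to\infty$, it follows that every transitive subcode achieves capacity, and we characterize the sets of monomials that do.

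The main tool is an inequality for all binary linear codes: if the decoding threshold of a bit is gradual, then revealing a sufficiently dense pairwise independent set of coordinates moves it. For polynomials we reveal a random affine subspace, which has many points but carries little information.
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

\subsection{Overview}

Abbe, Shpilka and Wigderson \cite{ASW} proved that Reed-Muller codes of low degree achieve capacity for random erasures and for random errors. For codes of high degree they reduced errors to erasures, at the price of passing to a code of much larger redundancy. They ended by asking whether the two kinds of corruption can be related with less loss, and which sets of monomials span good codes. This paper studies a question that joins these two.

Let $C$ be \emph{any} linear space of polynomials of degree at most $r$. As a code, $C$ need not achieve capacity. For example, if all its polynomials are multiples of $x_1$, then half of the coordinates are wasted. This defect, however, costs the same for erasures as for errors. On the other hand, every binary linear code of length $2^m$ consists of polynomials of degree at most $m$, and for general codes errors are strictly harder than erasures. So something changes as the degree grows.

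\begin{question}\label{q:main}
How large can the degree be, in terms of the dimension, before some space of polynomials needs more channel capacity to correct random errors than to correct random erasures? Below that degree, how much capacity does a given space need?
\end{question}

There is an obvious requirement on the capacity $c$. A subcode $D$ sends $\dim D$ bits through the coordinates in its support, so we need $c\,|\supp D|\gtrsim\dim D$. This is a condition on the generalized Hamming weights of the code, which were also a tool in \cite{ASW}. For general linear codes it is far from sufficient. For a direct sum of $k$ long repetition codes it misses the erasure threshold by a factor of about $\ln k$.

We prove that the obvious requirement is sufficient, on every symmetric channel, once the dimension $k$ is large and the degree is slightly below $\frac12\log k$. In this range errors and erasures are therefore equivalent within the same code, with asymptotically no loss. At degree exactly $\frac12\log k$ both statements fail.

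The number of variables plays no role in these results. The code may be a tiny part of $RM(m,r)$, and it may have no symmetries. The degree may also be linear in $m$. For example, the $r$-th tensor power of the $[16,5]$ first-order Reed-Muller code has $m=4r$ and $k=5^r$, and our results show that it achieves capacity.

Two limitations should be kept in mind. The degree condition forces the rate to tend to zero. Also, the decoder is maximum-likelihood, and we give no efficient algorithm for errors.

\subsection{Notation and terminology}

Logarithms are to base $2$, and $h$ is the binary entropy function.
\begin{itemize}
\item $RM(m,r)$ consists of the evaluation vectors on $\F_2^m$ of the polynomials of degree at most $r$. Its length is $n=2^m$, its distance is $2^{m-r}$, and its rate is
$$R(m,r)=2^{-m}\binom{m}{\le r}.$$
This is the probability of at most $r$ heads in $m$ fair coin tosses, so it is nonincreasing in $m$.
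\item All codes and subcodes are binary and linear. The length of $C$ is $n$ and its dimension is $k$. The support of a subcode is the union of the supports of its words. For a set $S$ of coordinates, $C_S$ is the subcode of words that vanish on $S$.
\item For $c\ge0$ we define
$$\Lambda_C(c)=\max_{D\subseteq C}\big(\dim D-c\,|\supp D|\big),\qquad
\tau(C)=n\cdot\max_{0\ne D\subseteq C}\frac{\dim D}{|\supp D|}.$$
Both depend only on the generalized Hamming weights of $C$, that is, on the least support size of a subcode of each dimension \cite{Wei}. We have $k\le\tau(C)\le n$, and $\Lambda_C(c)=0$ if and only if $cn\ge\tau(C)$.
\end{itemize}
By Edmonds' base packing theorem \cite{Edm}, $\lfloor n/\tau(C)\rfloor$ is the largest number of disjoint information sets of $C$. We will not need this interpretation.

\medskip\noindent{\bf Channels and capacity}

A \emph{symmetric channel} is a binary-input memoryless output-symmetric channel, and $c$ always denotes its capacity. The main examples are the erasure channel BEC$(p)$, with $c=1-p$, and the bit-flip channel BSC$(p)$, with $c=1-h(p)$. We write $X$ for a uniformly random codeword and $Y$ for the channel output. Decoding means maximum-likelihood recovery of the whole of $X$.

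As in \cite{ASW}, closeness to capacity at low rate is measured multiplicatively. A sequence of codes of vanishing rate \emph{achieves capacity} on a class of channels if, for every fixed $\e>0$, the error probability tends to zero on channels of the class with $cn\ge(1+\e)k$.

\subsection{Our results}

\subsubsection{The decoding threshold}

\begin{thm}[See Section~\ref{sec:rm-main}]\label{thm:threshold}
There is an absolute constant $\tau_0$ for which the following holds. Let $C\subseteq RM(m,r)$ have $\tau=\tau(C)\ge\tau_0$, put $\ell=\log\tau$, and assume that
\begin{equation}\label{eq:degree}
r\le \frac{\ell}{2}-5\sqrt{\ell\log\ell}.
\end{equation}
Let $\e=5R(\lfloor\ell\rfloor,r)^{1/32}$. Then $\e\le5/\ell^2$, and on every symmetric channel:
\begin{enumerate}
\item if $cn\ge(1+\e)\tau$, decoding fails with probability at most $1/\tau$;
\item if $cn\le(1-\e)\tau$, decoding succeeds with probability at most $\tau^{-1/3}$.
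\end{enumerate}
\end{thm}

Since $\tau\ge k$, the theorem applies whenever $k\ge4^{(1+\gamma)r}$ for a fixed $\gamma>0$ and $k$ is large. In that case Hoeffding's inequality gives $\e\le\tau^{-\gamma'}$, where $\gamma'>0$ depends only on $\gamma$. The base $4$ cannot be lowered.

\begin{thm}[See Section~\ref{sec:counter}]\label{thm:critical}
There are codes $C\subseteq RM(3r+1,r)$ with $k=\tau(C)=4^r$ that behave as follows, with probability tending to $1$ as $r\to\infty$. At $cn=1.3\,\tau$, decoding fails on the BEC. At $cn=1.4\,\tau$, decoding succeeds on the BEC and fails on the BSC.
\end{thm}

These two theorems answer Question~\ref{q:main}, up to a lower-order term in the degree.

\subsubsection{Conditional entropy and random submatrices}

Below the threshold one can still ask how much of the codeword is learned. The next theorem holds for all $m$ and $r$.

\begin{thm}[See Sections~\ref{sec:rm-main} and~\ref{sec:counter}]\label{thm:entropy}
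For every $C\subseteq RM(m,r)$ and every symmetric channel with $s=cn\ge2$,
$$0\le H(X\mid Y)-\Lambda_C(c)\le100\,R(\lfloor\log s\rfloor,r)^{1/32}\cdot s.$$
Conversely, let $\eta>0$, let $s$ be large enough in terms of $\eta$, and suppose that $R(\lfloor\log s\rfloor,r)\ge\eta$. Then there are $m$ and $C\subseteq RM(m,r)$ such that $H(X\mid Y)-\Lambda_C(c)\ge\eta s/25$ on the BEC of capacity $c=s/2^m$.
\end{thm}

Let $s\to\infty$, with $r$ depending on $s$. By the central limit theorem, the formula $H(X\mid Y)=\Lambda_C(c)+o(s)$ then holds uniformly over all $m$, all subcodes and all symmetric channels with $cn=s$ \emph{if and only if}
$$\frac{\log s-2r}{\sqrt{\log s}}\longrightarrow\infty.$$

For erasures this is a statement about random submatrices. Let $G$ be any matrix whose rows are evaluation vectors of polynomials of degree at most $r$. Let $U$ contain each column independently with probability $c$. Under the condition just stated,
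$$\E\rank G[U]=\min_{A\subseteq\F_2^m}\big(\rank G[A]+c\,(n-|A|)\big)-o(cn).$$

\subsubsection{Subcodes that achieve capacity}

We identify a subset $T\subseteq[m]$ both with a point of $\F_2^m$ and with the monomial $x_T=\prod_{j\in T}x_j$. An \emph{up-set} is a family of subsets of $[m]$ that is closed under taking supersets.

\begin{corol}[See Section~\ref{sec:capacity}]\label{cor:capacity}
Consider a sequence of codes $C\subseteq RM(m,r)$ with $\tau(C)\to\infty$ that satisfy \eqref{eq:degree}.
\begin{enumerate}
\item Achieving capacity on the BEC, on the BSC, and on all symmetric channels are each equivalent to $\tau(C)/k\to1$.
\item Codes with a transitive permutation group achieve capacity. This includes translation-invariant spaces, such as the span of a set of monomials that is closed under taking divisors.
\item The span of a set $\M$ of monomials achieves capacity if and only if, uniformly over up-sets $\U$,
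$$\frac{|\M\cap\U|}{|\M|}\le(1+o(1))\frac{|\U|}{2^m}.$$
\end{enumerate}
\end{corol}

Within the range \eqref{eq:degree}, and leaving efficiency aside, the last item answers the question of \cite{ASW} about sets of monomials.

\subsubsection{General linear codes}

Our upper bounds use polynomials only through the following property. Call a random set $B$ of coordinates \emph{pairwise independent of density $\beta$} if the events $\{u\in B\}$ are pairwise independent and each has probability $\beta>0$.

\begin{defin}\label{def:local}
A code has \emph{local rate at most $R$ at density $\beta$} if there is a random pair $(B,I)$ of sets of coordinates such that:
\begin{enumerate}
\item $B$ is pairwise independent of density $\beta$;
\item every codeword that vanishes on $I$ also vanishes on $B$;
\item $\Pr[u\in I]\le R\beta$ for every coordinate $u$.
\end{enumerate}
\end{defin}

Unlike symmetry, this property passes to every subcode.

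\begin{thm}[See Section~\ref{sec:general}]\label{thm:general}
Let $L\ge100$ be an integer, let $C$ be any code of length $n$, and consider a symmetric channel with $cn\ge2$. If $C$ has local rate at most $L^{-32}$ at some density $\beta\le c$, then
$$\Lambda_C(c)\le H(X\mid Y)\le\Lambda_C\big((1-3/L)\,c\big)+2^{-L/2}cn.$$
\end{thm}

We have not tried to optimize the exponent $32$.

\subsection{Proof techniques}

\paragraph{Proof of Theorem~\ref{thm:general}.}
We reveal the channel outputs at independent random times in $[0,1]$ and follow the posterior mean of one code bit. Suppose that the bit is learned gradually. Then the time average of its posterior mean fluctuates with the noise. By the Efron-Stein inequality, single outputs must have effects on the bit that persist over time. We show that a decoder who is told the codeword on a pairwise independent set can exploit such effects to improve its estimate. The estimator is a sum over coordinates and we only need its variance, which is why pairwise independence suffices.

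The estimate cannot keep improving. So after a moderate number of such sets have been revealed, at most times, most bits are either almost known or almost unknown. We compare the entropy of the codeword with the dimension of a subcode that lives essentially on the unknown bits. This bounds the entropy in terms of $\Lambda_C$. We measure progress on a logarithmic scale, which makes the additive error exponentially small in $L$.

It remains to withdraw the side information. Because the local rate is small, the revealed sets carry much less entropy than the channel is currently supplying per unit of time. This gives a differential inequality, and the excess entropy decays exponentially during a short final interval.

\paragraph{Proofs of Theorems~\ref{thm:threshold}, \ref{thm:critical} and~\ref{thm:entropy}.}
The solutions of random affine equations form a pairwise independent set. On a subspace of dimension $a$, a polynomial of degree $r$ is determined by an $R(a,r)$ fraction of its values. We need $2^a\approx cn$, and $R(a,r)$ is small precisely when $r$ is sufficiently below $a/2$. This is the source of the constant $\frac12$. At the critical degree, a repeated Reed-Muller code of constant rate is a counterexample. Repetition wastes capacity, and it wastes different amounts on the two channels.

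\subsection{Related literature}

\noindent{\bf Reed-Muller codes and their subcodes}

Sberlo and Shpilka \cite{SS} extended the low-rate results of \cite{ASW} to $r\le m/50$ for erasures and $r\le m/70$ for errors. Both papers use the weight distribution of the full code. At constant rate, Kudekar et al.\ \cite{KKMPSU} proved capacity for erasures. On all symmetric channels, Reeves and Pfister \cite{RP} proved it for bit error and Abbe and Sandon \cite{AS} for block error. A simpler proof is due to Pfister \cite{Pfi}. For erasures, Hassani et al.\ \cite{HKMU} recently obtained a polynomially small additive gap to capacity for every $r$.

These theorems decode a subcode only at the capacity that the full code needs, which can exceed $\tau(C)/n$ by an arbitrarily large factor. Particular subcodes have also been studied, notably tensor products, at constant rate \cite{ASS} and on channels of low capacity \cite{JFMH}. Those works provide efficient decoders.

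\medskip\noindent{\bf Arbitrary linear codes}

For erasures, the closest earlier bounds in terms of $\tau$ and $\Lambda_C$ come from matroid theory. Karger's sampling theorem \cite{Kar} shows that $O(\tau\log k)$ random columns of a generator matrix have full rank. The correlation gap bound \cite{CCPV} determines the expected rank within a factor $1-1/e$. Both losses are necessary in general, and our theorems remove them below the critical degree. Tillich and Z\'emor \cite{TZ} showed that codes of large distance have sharp thresholds, without locating them. Pfister, Sprumont and Z\'emor \cite{PSZ} used supports of subcodes to pass from bit to block decoding of erasures.

H\k{a}z\l a, Samorodnitsky and Sberlo \cite{HSS} deduced decoding of errors from decoding of erasures within the same linear code, with a loss in capacity. The recent paper \cite{Bha} determines that loss exactly for constant-rate codes that achieve capacity on the BEC. So a lossless comparison needs an assumption on the code.

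\medskip\noindent{\bf Sources of the method}

Interpolating by erasures and studying the variance of the posterior mean follow \cite{RP}. Differentiating the conditional entropy is the area theorem, as used in \cite{KKMPSU}. The variance of a threshold time is central in \cite{HKMU} and, in a different setting, in \cite{Ald}. Random affine subspaces and their pair statistics appear in the camellia argument \cite{AS2}, where one decodes inside the subspaces. Here they are given to the decoder as side information. Conditioning on a little side information to force regularity goes back to Montanari \cite{Mon}. The principle that a coarse threshold can be boosted cheaply is due to Friedgut and Bourgain \cite{Fri}, though we do not use their theorems.

\subsection{Organization}

Section~\ref{sec:prelim} collects standard facts. Section~\ref{sec:move} proves the inequality for pairwise independent sets, and Section~\ref{sec:general} derives Theorem~\ref{thm:general} from it. Section~\ref{sec:rm} treats polynomials, including the counterexamples. Section~\ref{sec:open} lists open problems.

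\section{Preliminaries}\label{sec:prelim}

\subsection{Symmetric channels}

We write channel inputs as signs, $\sigma_u=(-1)^{X_u}$. Replacing an output by the posterior mean of a uniform input loses no information. We may therefore assume that, on input $\sigma$, the output has law $(1+\sigma z)\,\pi(dz)$, where $\pi$ is a symmetric probability measure on $[-1,1]$. Let $Z\sim\pi$ and put
$$\varphi(z)=1-h\Big(\frac{1+z}2\Big)=\frac1{\ln2}\sum_{j\ge1}\frac{z^{2j}}{2j(2j-1)},\qquad g(\mu)=\E\varphi(\mu Z).$$
The capacity is $c=g(1)$. The following facts are standard, and we prove them in Appendix~\ref{app}.

\begin{lemma}\label{lem:channel}
Let $\sigma$ be a random sign with mean $\mu$, and let $V$ be the output on input $\sigma$.
\begin{enumerate}
\item[(a)] $I(\sigma;V)=c-g(\mu)$. The function $g$ is convex, and $g(\mu)\le\mu^2c$.
\item[(b)] If $\phi$ is bounded and $\E\phi(V)=0$, then $\E\big(\E[\phi(V)\mid\sigma]\big)^2\le2c\,\E\phi(V)^2$.
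\item[(c)] Given either value of $\sigma$, the variable $\log(1+\sigma V)$ has mean $c$ and variance at most $3c$.
\end{enumerate}
\end{lemma}

The next lemma is the usual converse to the coding theorem, applied to a subcode.

\begin{lemma}\label{lem:converse}
For every code, $H(X\mid Y)\ge\Lambda_C(c)$. If a subcode $D$ of dimension $d\ge1$ satisfies $c\,|\supp D|\le(1-\e)d$ with $\e>0$, then decoding succeeds with probability at most $12/(\e^2d)+2^{-\e d/2}$.
\end{lemma}

\begin{proof}
Tell the decoder the coset $X+D$. There remain $2^d$ equally likely words, and only the outputs on $\supp D$ are relevant. They carry at most $c\,|\supp D|$ bits, which proves the first statement.

For the second, let $\Sigma=\sum_{u\in\supp D}\log(1+\sigma_uY_u)$. Given $X$, the relevant outputs have density $2^\Sigma$ with respect to a product of copies of $\pi$. The decoding regions are disjoint, so the probability that decoding succeeds and $\Sigma\le(1-\e/2)d$ is at most $2^{-d}2^{(1-\e/2)d}$. By Lemma~\ref{lem:channel}(c) and Chebyshev's inequality, $\Pr[\Sigma>(1-\e/2)d]\le3d/(\e d/2)^2$.
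\end{proof}

\subsection{Revealing the output gradually}

Fix a code $C$ and a channel with $c>0$, and let $s=cn$. Give each coordinate $u$ an independent uniform time $\theta_u\in[0,1]$. Let $O_u(t)$ equal $(\theta_u,Y_u)$ if $\theta_u\le t$, and an erasure symbol otherwise. Let $O(t)$ be the list of all the $O_u(t)$, and let $O_{-u}(t)$ be this list without entry $u$. For $t\le t'$, the list $O(t')$ determines $O(t)$.

For a target coordinate $i$, which we omit from the notation, put
$$F_t=\E[\sigma_i\mid O(t)],\qquad F_t^{-u}=\E[\sigma_i\mid O_{-u}(t)],\qquad
\phi_u^t=\E[\sigma_i\mid O_{-u}(t),Y_u]-F_t^{-u}.$$
Thus $\phi_u^t$ is the effect of output $u$ on the estimate at time $t$. It does not depend on $\theta_u$, and
\begin{equation}\label{eq:effect}
F_t=F_t^{-u}+\1[\theta_u\le t]\,\phi_u^t.
\end{equation}
The mean square error of bit $i$ is $M_i(t)=\E(\sigma_i-F_t)^2=1-\E F_t^2$. Finally, define
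$$\HH(t)=H(X\mid O(t)),\qquad \Phi(t)=\frac1n\sum_iM_i(t),\qquad \Pi(t)=\frac1n\sum_iM_i(t)\big(1-M_i(t)\big).$$
Note that $\HH(0)=k$ and $\HH(1)=H(X\mid Y)$. The quantity $\Pi$ is small when most bits are almost known or almost unknown. When several codes are in play, we indicate the code by a superscript.

\begin{lemma}\label{lem:basic}
The functions $M_i$ and $\HH$ are polynomials in $t$, with the following properties.
\begin{enumerate}
\item[(a)] $-M_i'(t)=\sum_u\E(\phi_u^t)^2$. In particular, $M_i$ is nonincreasing.
\item[(b)] $\HH$ is convex, and $-\HH'(t)\ge s\,\Phi(t)$.
\item[(c)] For every $L>0$, $H(X_i\mid O(t))\le\frac L2M_i(t)+2\cdot2^{-L}$.
\item[(d)] $\E[F_t\mid X]=(1-M_i(t))\,\sigma_i$.
\item[(e)] If $X_S$ is also revealed, for a fixed set $S$, then the conditional entropy and the mean square errors become $\HH^{C_S}(t)$ and $M_i^{C_S}(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
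Suppose that output $u$ is revealed with its own probability $t_u$. Then $M_i$ and $\HH$ are affine in each $t_u$. At $t_1=\dots=t_n=t$, their slopes in $t_u$ are $-\E(\phi_u^t)^2$ and $-I(X_u;Y_u\mid O_{-u}(t))$. This gives (a).

Let $\mu_u(t)=\E[\sigma_u\mid O_{-u}(t)]$. By Lemma~\ref{lem:channel}(a),
$$-\HH'(t)=\sum_u\big(c-\E g(\mu_u(t))\big).$$
Since $\mu_u(t)$ is a martingale and $g$ is convex, this sum is nonincreasing in $t$. Its $u$-th term is at least $c(1-\E\mu_u(t)^2)\ge cM_u(t)$. This gives (b).

For (c), the less likely value of $X_i$ has posterior probability $p=(1-|F_t|)/2\le(1-F_t^2)/2$. Comparing with the distribution proportional to $(2^{-L},1)$ gives $h(p)\le Lp+\log(1+2^{-L})$. Now take expectations.

Adding a fixed word $f$ to the input multiplies each output $Y_u$ by $(-1)^{f_u}$, in law. If $f\in C$, this operation preserves the joint law of $X$ and $O(t)$, and so it multiplies both $\sigma_i$ and $F_t$ by $(-1)^{f_i}$. Hence $\E[\sigma_iF_t\mid X]$ is constant, and its value is $\E\sigma_iF_t=\E F_t^2$. This gives (d). Given $X_S$, the word $X$ is uniform in a coset of $C_S$. The same operation translates this coset to $C_S$, which gives (e).
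\end{proof}

We use the Efron-Stein inequality in the following form \cite[Theorem 3.1]{BLM}. Let $T$ be a square-integrable function of independent variables, and for each $u$ let $T^{-u}$ be a square-integrable function of all of them except the $u$-th. Then $\Var T\le\sum_u\E(T-T^{-u})^2$.

\section{Pairwise independent sets move gradual thresholds}\label{sec:move}

In this section $C$ is an arbitrary code. The next lemma says that if a bit is partly known, then either its error is falling quickly, or revealing a pairwise independent set reduces it.

\begin{lemma}\label{lem:move}
Let $B$ be pairwise independent of density $\beta\ge c/2$. Fix a coordinate $i$, write $M=M_i^C$, and let
$$G(t)=M(t)-\E_BM_i^{C_B}(t).$$
If $t_0\ge0$, $v>0$ and $t_0+2v\le1$, then
$$M(t_0)\big(1-M(t_0)\big)\le2\big(M(t_0)-M(t_0+v)\big)+\frac{20}{v^3}\int_{t_0}^{t_0+v}G(t)\,dt.$$
\end{lemma}

We take $B$ independent of $X$, $Y$ and the times $\theta_u$. Put $F_t^B=\E[\sigma_i\mid O(t),B,X_B]$. By Lemma~\ref{lem:basic}(e) and orthogonality,
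\begin{equation}\label{eq:gain}
G(t)=\E(F_t^B-F_t)^2.
\end{equation}
The main step is to show that if $G$ is small, then the effects of the outputs at two different times are almost orthogonal.

\begin{claim}\label{cla:orth}
For $t_0\le t<t'\le t_0+v$,
$$\Big|\sum_u\E\,\phi_u^t\phi_u^{t'}\Big|\le\sqrt{\frac{5\,|M'(t)|\,G(t')}{t'-t}}.$$
\end{claim}

\begin{proof}
Let $\psi_u=\E[\phi_u^t\mid X_u,O_{-u}(t)]$ be the average of $\phi_u^t$ over the noise at $u$. Given $O_{-u}(t)$, the variable $\phi_u^t$ is a function of $Y_u$ with mean zero. So Lemma~\ref{lem:channel}(b) gives
\begin{equation}\label{eq:psi}
\E\psi_u^2\le2c\,\E(\phi_u^t)^2\le4\beta\,\E(\phi_u^t)^2.
\end{equation}
Moreover,
\begin{equation}\label{eq:cross}
\E\,\phi_u^t\phi_u^{t'}=\E\,\phi_u^t(\sigma_i-F_{t'}^{-u})=\E\,\psi_u(\sigma_i-F_{t'}^{-u}).
\end{equation}
The first equality holds because $\phi_u^t$ is a function of $(O_{-u}(t'),Y_u)$. The second follows by conditioning on $(X,O_{-u}(t'))$.

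We now form two estimates of the same sum of the $\psi_u$. One uses the outputs that arrive between $t$ and $t'$, and the other uses the revealed set:
$$P_u=\frac{\1[t<\theta_u\le t']}{t'-t}\,\phi_u^t,\qquad
Q_u=\frac{\1[\theta_u>t']\,\1[u\in B]}{(1-t')\beta}\,\psi_u.$$
Let $P=\sum_uP_u$ and $Q=\sum_uQ_u$. Since $P$ is a function of $O(t')$, we have $\E\,P(\sigma_i-F_{t'})=0$. On the event $\theta_u>t'$ we have $F_{t'}=F_{t'}^{-u}$, so $\E\,Q_u(\sigma_i-F_{t'})$ equals the right side of \eqref{eq:cross}. Therefore
\begin{equation}\label{eq:QP}
\sum_u\E\,\phi_u^t\phi_u^{t'}=\E\,(Q-P)(\sigma_i-F_{t'})=\E\,(Q-P)(F_{t'}^B-F_{t'}).
\end{equation}
The last step uses that $Q-P$ is a function of $(O(t'),B,X_B)$.

To bound $\E(Q-P)^2$, condition on $X$ and $O(t)$. If $\theta_u\le t$, then $P_u=Q_u=0$. For any other $u$, the value $\psi_u$ is now a constant, $\phi_u^t$ is a fixed function of $Y_u$ with mean $\psi_u$, and $\theta_u$ is uniform on $(t,1]$. Hence $P_u$ and $Q_u$ have the same conditional mean $\psi_u/(1-t)$. Also, $Q_u-P_u$ depends only on the triple $(\theta_u,Y_u,\1[u\in B])$, and these triples are conditionally pairwise independent. So the cross terms in $\E(Q-P)^2$ vanish. Since $P_uQ_u=0$,
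$$\E(Q-P)^2=\sum_u\left(\frac{\E(\phi_u^t)^2}{t'-t}+\frac{\E\psi_u^2}{(1-t')\beta}\right)\le\frac{5\,|M'(t)|}{t'-t}.$$
Here we used \eqref{eq:psi}, Lemma~\ref{lem:basic}(a), and $1-t'\ge v\ge t'-t$. The claim follows from \eqref{eq:QP}, \eqref{eq:gain} and the Cauchy-Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:move}]
Single integrals below are over $[t_0,t_0+v]$, and double integrals are over pairs $t<t'$ in this interval. Let $T=\int F_t\,dt$ and $T^{-u}=\int F_t^{-u}\,dt$.

For $t<t'$ we have $\E F_tF_{t'}=\E F_t^2=1-M(t)$. By Lemma~\ref{lem:basic}(d),
$$\E\Cov(F_t,F_{t'}\mid X)=(1-M(t))-(1-M(t))(1-M(t'))=(1-M(t))\,M(t').$$
Since $M$ is nonincreasing, this gives
\begin{equation}\label{eq:varlow}
\E\Var(T\mid X)\ge v^2\,(1-M(t_0))\,M(t_0+v).
\end{equation}
Given $X$, the pairs $(\theta_u,Y_u)$ are independent. By the Efron-Stein inequality and \eqref{eq:effect},
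$$\E\Var(T\mid X)\le\sum_u\E(T-T^{-u})^2=2\iint t\sum_u\E\,\phi_u^t\phi_u^{t'}\;dt\,dt'.$$
Put $\Delta=M(t_0)-M(t_0+v)=\int|M'|$ and $\Gamma=\int G$. Apply Claim~\ref{cla:orth}, substitute $z=t'-t$, and use the Cauchy-Schwarz inequality in $t$ for each fixed $z$. We get
$$\E\Var(T\mid X)\le2\sqrt{5\Delta\Gamma}\int_0^v\frac{dz}{\sqrt z}=4\sqrt{5v\Delta\Gamma}.$$
Together with \eqref{eq:varlow}, this yields
$$(1-M(t_0))\,M(t_0+v)\le2\sqrt{\Delta\cdot20v^{-3}\Gamma}\le\Delta+20v^{-3}\Gamma.$$
Replacing $M(t_0+v)$ by $M(t_0)$ increases the left side by at most $\Delta$.
\end{proof}

\section{Codes of small local rate}\label{sec:general}

In this section we prove Theorem~\ref{thm:general}. The lower bound is Lemma~\ref{lem:converse}. For the upper bound we fix the notation
$$s=cn,\qquad \alpha=1-3/L,\qquad \delta=2^{-L},\qquad \Lambda=\Lambda_C(\alpha c).$$
Then $\alpha s\ge1$, and every subcode $D\subseteq C$ satisfies
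\begin{equation}\label{eq:ghw}
\dim D\le\Lambda+\alpha c\,|\supp D|.
\end{equation}

\subsection{From unknown bits to subcodes}

The first step turns \eqref{eq:ghw} into a bound on the entropy. The bound is useful when $\Pi$ is small.

\begin{lemma}\label{lem:area}
Let $\HH$, $\Phi$ and $\Pi$ refer to any subcode $D\subseteq C$. If $t,w>0$ and $t+w\le1$, then
$$\frac{\HH(t)-\Lambda}{s}\le\alpha\Phi(t)-t\,\Phi(t+w)+\frac{4L^2}{w}\Pi(t)+\frac{5L\delta}{w}.$$
\end{lemma}

\begin{proof}
Let $A=\{i:M_i(t)>1/2\}$. At time $t$, we have $1\le M_i+2M_i(1-M_i)$ on $A$, and $M_i\le2M_i(1-M_i)$ off $A$. Hence
\begin{equation}\label{eq:A}
\frac{|A|}n\le\Phi(t)+2\Pi(t),\qquad\frac1n\sum_{i\notin A}M_i(t)\le2\Pi(t).
\end{equation}
Draw $N=\lceil Ls\rceil\le2Ls$ independent uniform coordinates, and let $S$ be the set of those that fall outside $A$. We bound $\E\dim D_S$ from both sides.

\emph{Upper bound.} Let $D_\nu$ be the subcode of $D$ that vanishes on the coordinates kept among the first $\nu$ draws. The next draw lowers the dimension by one with probability $|\supp D_\nu\setminus A|/n$. By \eqref{eq:ghw}, this probability is at least
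$$\frac{\dim D_\nu-\Lambda-\alpha c|A|}{\alpha s}.$$
So the numbers $b_\nu=\E\dim D_\nu-\Lambda-\alpha c|A|$ satisfy $b_{\nu+1}\le(1-\frac1{\alpha s})b_\nu$. Since $b_0\le s$, we get $b_N\le se^{-L}\le s\delta$. That is,
\begin{equation}\label{eq:up}
\E\dim D_S\le\Lambda+\alpha c|A|+s\delta.
\end{equation}

\emph{Lower bound.} The bits in $S$ are mostly known at time $t$. By Lemma~\ref{lem:basic}(c) and \eqref{eq:A},
\begin{equation}\label{eq:cost}
\mathcal E:=H(X_S\mid S,O(t))\le\frac Nn\sum_{i\notin A}H(X_i\mid O(t))\le2Ls\,\big(L\,\Pi(t)+2\delta\big).
\end{equation}
The function $\widetilde\HH=\E_S\HH^{D_S}$ is convex. By Lemma~\ref{lem:basic}(e), it satisfies $\widetilde\HH(t)=\HH(t)-\mathcal E$ and $\widetilde\HH(t+w)\le\HH(t+w)$. Therefore
\begin{align*}
\E\dim D_S=\widetilde\HH(0)&\ge\widetilde\HH(t)+\frac tw\big(\widetilde\HH(t)-\widetilde\HH(t+w)\big)\\
&\ge\HH(t)+\frac tw\big(\HH(t)-\HH(t+w)\big)-\frac{t+w}{w}\,\mathcal E\\
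&\ge\HH(t)+ts\,\Phi(t+w)-\frac{\mathcal E}w,
\end{align*}
where the last step uses Lemma~\ref{lem:basic}(b). Combine this with \eqref{eq:A}, \eqref{eq:up} and \eqref{eq:cost}, and divide by $s$.
\end{proof}

\subsection{Decoding with side information}

Take $\lceil c/\beta\rceil$ independent copies of the pair in Definition~\ref{def:local}. From now on, $B$ and $I$ denote the unions of their first and of their second components. Note that $c\le\lceil c/\beta\rceil\beta\le2c$. So $B$ is pairwise independent of density at least $1-e^{-c}\ge c/2$, the values $X_I$ determine $X_B$, and
\begin{equation}\label{eq:I}
\Pr[u\in I]\le2cL^{-32}\quad\text{for every }u.
\end{equation}

Let $J=L^{29}$, let $(B_1,I_1),\dots,(B_J,I_J)$ be independent copies of $(B,I)$, and let $C_j$ be the subcode of $C$ that vanishes on $B_1\cup\dots\cup B_j$. Averaging over these sets, define
$$\Phi_j=\E\,\Phi^{C_j},\qquad\Pi_j=\E\,\Pi^{C_j},\qquad e_j=\frac{\E\,\HH^{C_j}-\Lambda}{s}.$$
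By Lemma~\ref{lem:basic}, $\Phi_j(t)$ and $e_j(t)$ are nonincreasing in both $j$ and $t$. Our goal is to show that $e_0(1)\le2^{-L/2}$.

\begin{lemma}\label{lem:side}
For $1-1/L\le t\le1$ we have $e_J(t)\le6L^5\delta$.
\end{lemma}

\begin{proof}
Put $w=L^{-4}$ and $v=L^{-10}$. Let $0\le j<J$ and $t\in[1-2/L,\,1-1/L]$. Apply Lemma~\ref{lem:move} to the code $C_j$ and the set $B_{j+1}$, and average over the target coordinate and over $C_j$. This gives
$$\Pi_j(t)\le2\big(\Phi_j(t)-\Phi_j(t+v)\big)+\frac{20}{v^3}\int_t^{t+v}(\Phi_j-\Phi_{j+1}).$$
Substitute this into the average over $C_j$ of Lemma~\ref{lem:area}. Since $t-\alpha\ge1/L$, we obtain
\begin{align}
e_j(t)\le{}&-\frac{\Phi_j(t)}L+\big(\Phi_j(t)-\Phi_j(t+w)\big)+8L^6\big(\Phi_j(t)-\Phi_j(t+v)\big)\notag\\
&+\frac{80L^6}{v^3}\int_t^{t+v}(\Phi_j-\Phi_{j+1})+5L^5\delta.\label{eq:master}
\end{align}

We look for $j$ and $t$ at which the three differences are small relative to $\Phi_j(t)+\delta$. Let $\lambda_j=\ln(\Phi_j+\delta)$. These functions are nonincreasing in $j$ and $t$, and take values in an interval of length $\ln(1+2^L)\le L$. For $x\ge y>0$ we have $x-y\le x(\ln x-\ln y)$. Every value of $\Phi_j$ or $\Phi_{j+1}$ in \eqref{eq:master} is at most $\Phi_j(t)$. Hence
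\begin{equation}\label{eq:relative}
e_j(t)\le\big(\Phi_j(t)+\delta\big)\Big(\Theta_j(t)-\frac1L\Big)+6L^5\delta,
\end{equation}
where
$$\Theta_j(t)=\big(\lambda_j(t)-\lambda_j(t+w)\big)+8L^6\big(\lambda_j(t)-\lambda_j(t+v)\big)+\frac{80L^6}{v^3}\int_t^{t+v}(\lambda_j-\lambda_{j+1}).$$

Choose $j$ and $t$ uniformly and independently in their ranges. The range of $t$ has length $1/L$. By telescoping in $t$, the first two differences have means at most $wL^2$ and $vL^2$. By telescoping in $j$, the integral has mean at most $vL/J$. So the mean of $\Theta_j(t)$ is at most
$$wL^2+8L^8v+\frac{80L^7}{v^2J}=\frac{89}{L^2}<\frac1L.$$
By \eqref{eq:relative}, some $j<J$ and some $t\le1-1/L$ satisfy $e_j(t)\le6L^5\delta$. The lemma follows by monotonicity.
\end{proof}

\subsection{Removing the side information}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Fix the pairs $(B_j,I_j)$. The values on $I_j$ determine those on $B_j$, so the chain rule and Lemma~\ref{lem:basic}(e) give
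$$\HH^C(t)\le\HH^{C_J}(t)+\sum_{j=1}^J\sum_{i\in I_j}H(X_i\mid O(t)).$$
The entropies in the sum refer to the original code $C$. Average over the pairs, using \eqref{eq:I} and Lemma~\ref{lem:basic}(c), and divide by $s$. Since $JL^{-32}=L^{-3}$,
$$e_0(t)\le e_J(t)+L^{-3}\big(L\,\Phi_0(t)+4\delta\big).$$
Lemma~\ref{lem:basic}(b) says that $\Phi_0\le-e_0'$. By Lemma~\ref{lem:side}, it follows that
$$e_0(t)\le7L^5\delta-L^{-2}e_0'(t)\qquad\text{for }1-1/L\le t\le1.$$
In other words, $(e_0(t)-7L^5\delta)\exp(L^2t)$ is nonincreasing on this interval. Also $e_0\le(k-\Lambda)/s\le1$, by \eqref{eq:ghw}. Therefore
$$e_0(1)\le7L^5\delta+\exp(-L)\le8L^52^{-L}\le2^{-L/2},$$
where the last step uses $L\ge100$.
\end{proof}

\section{Subcodes of Reed-Muller codes}\label{sec:rm}

\subsection{Entropy and the decoding threshold}\label{sec:rm-main}

\begin{lemma}\label{lem:flat}
For every integer $0\le a\le m$, every subcode of $RM(m,r)$ has local rate at most $R(a,r)$ at density $2^{a-m}$.
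\end{lemma}

\begin{proof}
Let $B$ be the zero set of a uniformly random affine map $\F_2^m\to\F_2^{m-a}$. The values of this map at two distinct points are independent and uniform. So $B$ is pairwise independent of density $2^{a-m}$.

If $B$ is empty, let $I$ be empty. Otherwise $B$ is an affine subspace of dimension $a'\ge a$, and we identify it affinely with $\F_2^{a'}$. Let $I$ be the Hamming ball of radius $r$ around a uniformly random point of $B$. Given $B$, each of its points lies in $I$ with probability $R(a',r)\le R(a,r)$.

Suppose that $f$ has degree at most $r$ and vanishes on $I$. Translate the center of the ball to the origin. The coefficient of $x_T$ in $f|_B$ is the sum of the values of $f$ at the subsets of $T$. This is zero for $|T|\le r$, so $f$ vanishes on $B$.
\end{proof}

\begin{proof}[Proof of the first part of Theorem~\ref{thm:entropy}]
The lower bound is Lemma~\ref{lem:converse}. Let $a=\lfloor\log s\rfloor$, so that $a\le m$ and $2^{a-m}\le c$. Let $R=R(a,r)$ and $L=\lfloor R^{-1/32}\rfloor$. If $L<100$, the upper bound follows from $H(X\mid Y)\le k\le\Lambda_C(c)+s$. Otherwise Theorem~\ref{thm:general} applies, by Lemma~\ref{lem:flat}. Since $\Lambda_C((1-3/L)c)\le\Lambda_C(c)+3s/L$, we get
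$$H(X\mid Y)-\Lambda_C(c)\le4s/L\le5R^{1/32}s.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Let $a=\lfloor\ell\rfloor$, $R=R(a,r)$ and $L=\lfloor R^{-1/32}\rfloor$. For large $\tau$, Hoeffding's inequality and \eqref{eq:degree} give
$$R\le\exp\Big(-\frac{2(a/2-r)^2}{a}\Big)\le\exp(-49\log\ell)\le\ell^{-64}.$$
Hence $L\ge\lfloor\ell^2\rfloor\ge100$ and $4/L\le\e\le5/\ell^2$.

Suppose that $cn\ge(1+\e)\tau$. Erasing outputs at random can only increase the error probability, so we may assume that $cn=(1+\e)\tau\le2\tau$. Since $2^{a-m}\le c$, Theorem~\ref{thm:general} applies. We have $(1-3/L)(1+4/L)\ge1$, so $\Lambda_C((1-3/L)c)=0$. Therefore
$$H(X\mid Y)\le2\tau\cdot2^{-L/2}\le1/\tau.$$
A distribution whose largest probability is $p$ has entropy at least $\log(1/p)\ge1-p$. So the error probability is at most $H(X\mid Y)$.

Suppose now that $cn\le(1-\e)\tau$. Let $D$ attain the maximum in the definition of $\tau$, and let $d=\dim D$. Then $c\,|\supp D|\le(1-\e)d$. By the distance of $RM(m,r)$,
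$$d=\tau\,|\supp D|/n\ge2^{-r}\tau\ge\sqrt\tau.$$
Also $R\ge2^{-a}\ge1/\tau$, so $\e\ge5\tau^{-1/32}$. Lemma~\ref{lem:converse} bounds the success probability by $\tau^{-7/16}+2^{-\tau^{15/32}}$, which is at most $\tau^{-1/3}$ for large $\tau$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:general} also covers some codes of much larger degree over $\F_2$. Let $q$ be a power of $2$, and consider the functions $\mathrm{Tr}\,f:\F_q^b\to\F_2$, where $f$ has degree at most $d$ over $\F_q$. Any space of such functions has local rate at most $(d+1)(\log q)/q$ at density $q^{1-b}$. To see this, define $B$ by $b-1$ random affine equations over $\F_q$, and split it into parallel lines. The univariate code is translation invariant and has dimension at most $(d+1)\log q$. On each line, let $I$ be a random translate of one of its information sets.
\end{remark}

\subsection{Transitive codes and monomial codes}\label{sec:capacity}

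We now compute $\tau$ in two cases. Both arguments are standard, and the second is the footprint bound \cite{GH}.

\begin{lemma}\label{lem:transitive}
If $C\neq0$ has a transitive permutation group, then $\tau(C)=k$ and $\Lambda_C(c)=\max(0,k-cn)$.
\end{lemma}

\begin{proof}
Let $I$ be the image of a fixed information set under a uniformly random element of the group. Every subcode satisfies $\dim D\le|I\cap\supp D|$. Averaging gives $\dim D\le(k/n)|\supp D|$. Equality holds for $D=0$ and $D=C$, and both formulas follow.
\end{proof}

\begin{lemma}\label{lem:monomial}
If $C$ is spanned by a nonempty set $\M$ of monomials, then $\tau(C)=n\cdot\max_\U|\M\cap\U|/|\U|$, where the maximum is over nonempty up-sets.
\end{lemma}

\begin{proof}
The monomials in $\M\cap\U$ are supported in $\U$. So $\tau(C)$ is at least the stated quantity.

Conversely, let $D\ne0$ be a subcode. Order the monomials by degree, breaking ties lexicographically. Choose a basis $(f_S)_{S\in\mathcal S}$ of $D$ with distinct leading monomials $x_S$. Then $\mathcal S\subseteq\M$. Let $\U$ be the up-set generated by $\mathcal S$, so that $\dim D\le|\M\cap\U|$.

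For each $T\in\U$, choose $S\in\mathcal S$ with $S\subseteq T$. The multilinear form of $x_{T\setminus S}f_S$ has leading monomial $x_T$. Indeed, let $S'$ precede $S$. Then $S'\cup(T\setminus S)$ has fewer elements than $T$, unless $|S'|=|S|$ and $S'$ is disjoint from $T\setminus S$. In that case the lexicographic comparison is preserved. We have found $|\U|$ linearly independent functions that vanish outside $\supp D$. Hence $|\supp D|\ge|\U|$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:capacity}]
Since $\ell\le m$, the rate is at most $R(m,r)\le R(\lfloor\ell\rfloor,r)$, which tends to zero. If $\tau/k\to1$, the first part of Theorem~\ref{thm:threshold} gives capacity on all symmetric channels. Otherwise $\tau\ge(1+\eta)k$ along a subsequence, for some $\eta>0$. The second part then shows that decoding fails at $cn=(1+\eta/2)k$, on both the BEC and the BSC. This proves the first item. The other two follow from Lemmas~\ref{lem:transitive} and~\ref{lem:monomial}.
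\end{proof}

\begin{remark}
To see how much \eqref{eq:degree} allows, take $C=RM(m,r)$ itself, with $m$ large. If $1\le r\le m/5$, then $k\ge(m/r)^r\ge5^r$. If $m/5\le r\le m/2$, then $h(p)\ge4p(1-p)$ gives
$$\tfrac12\log k-r\ge\tfrac15(m-2r)-\tfrac12\log(m+1).$$
So the condition holds for all $1\le r\le m/2-13\sqrt{m\log m}$.
\end{remark}

\subsection{Counterexamples at the critical degree}\label{sec:counter}

Both counterexamples use the code $C\subseteq RM(m,r)$ of all polynomials of degree at most $r$ in the first $b$ variables. This is $RM(b,r)$ with each coordinate repeated $N=2^{m-b}$ times. It is translation invariant, so Lemma~\ref{lem:transitive} applies.

\begin{proof}[Proof of Theorem~\ref{thm:critical}]
Take $b=2r+1$ and $m=3r+1$. Then $N=2^r$, $k=\tau=4^r$, and $RM(b,r)$ has rate $1/2$. Let $cn=\lambda\tau$, that is, $c=\lambda/(2N)$. Decoding $C$ is the same as decoding $RM(b,r)$ on the symmetric channel that consists of $N$ independent uses of the given one. By Lemma~\ref{lem:converse}, this fails with probability tending to $1$ if the capacity of the combined channel has a limit below $1/2$.

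For erasures, the combined channel is a BEC with erasure probability $(1-c)^N\to e^{-\lambda/2}$. For $\lambda=1.3$ the limit exceeds $1/2$, so decoding fails. For $\lambda=1.4$ the limit is below $1/2$. By \cite{KKMPSU}, the block error probability of $RM(2r+1,r)$ on BEC$(p)$ tends to zero for every fixed $p<1/2$. So decoding succeeds.

For errors, write the flip probability as $(1-\xi)/2$. Then $c=\varphi(\xi)\sim\xi^2/(2\ln2)$, so $N\xi^2\to\rho:=\lambda\ln2$. On input $+1$, the log-likelihood ratio $W$ of the combined channel is $\ln\frac{1+\xi}{1-\xi}$ times a sum of $N$ independent signs of mean $\xi$. It converges in distribution to a Gaussian of mean $2\rho$ and variance $4\rho$. This limit is the log-likelihood ratio of the binary-input Gaussian channel with signal-to-noise ratio $\rho$.

The capacity of the combined channel is $\E\varphi(\tanh(W/2))$, the expectation of a bounded continuous function of $W$. So it converges to the capacity of that Gaussian channel, which is at most $\frac12\log(1+\rho)$. For $\lambda=1.4$ we have $\rho<1$. The limit is then below $1/2$, and decoding fails.
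\end{proof}

\begin{proof}[Proof of the second part of Theorem~\ref{thm:entropy}]
Let $a=\lfloor\log s\rfloor$ and $b=a+\lceil\log(4/\eta)\rceil$. We have
$$R(j,r)-R(j+1,r)=2^{-j-1}\binom jr\le\frac1{\sqrt j}.$$
So $R(b,r)\ge\eta/2$ for large $s$. Then $k=2^bR(b,r)\ge2^{a+1}>s$, and $\Lambda_C(c)=k-s$.

Put $x=s/2^b$, which lies in $[\eta/8,1]$. Each of the $2^b$ repeated bits is received at least once with probability $1-(1-c)^N$. As $m\to\infty$, this tends to $1-e^{-x}\le x-x^2/3$. Hence
$$\liminf_{m\to\infty}H(X\mid Y)\ge k-2^b\Big(x-\frac{x^2}3\Big)=k-s+\frac{sx}3\ge k-s+\frac{\eta s}{24}.$$
Any sufficiently large $m$ gives the required code.
\end{proof}

\section{Future directions and open problems}\label{sec:open}

For the entropy formula we know the exact range of degrees. For recovery of the whole codeword, a gap remains in the second-order term. Does the threshold stay at $(1+o(1))\tau/n$ under the weaker assumption $r\le\ell/2-\omega(\sqrt\ell)$?

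The two bounds in Theorem~\ref{thm:entropy} have exponents $1/32$ and $1$, and we expect the truth to be much closer to $1$. It would be interesting to know whether repeated Reed-Muller codes are the worst subcodes when $R(\lfloor\log s\rfloor,r)$ is a small constant.

One can also use an arbitrary space of low-degree polynomials as the parity checks of a code of high rate. For erasures, the rank formula estimates how many dimensions are lost. For errors the answer must be different, because the degree-$2$ counterexample of \cite{ASW} is a transitive code that does not achieve capacity. We do not know what replaces $\tau$ there.

Finally, Theorem~\ref{thm:general} applies to any family of small local rate. Which other algebraic codes have this property, and can it be used for efficient decoding?

\appendix

\section{Proof of Lemma~\ref{lem:channel}}\label{app}

Let $\kappa=\E Z^2$. The series for $\varphi$ has nonnegative coefficients and only even powers. So $g$ is convex, $g(\mu)\le\mu^2c$, and $\kappa\le2c\ln2$.

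(a) The output $V$ has density $1+\mu z$ with respect to $\pi$. By the symmetry of $\pi$, its relative entropy from $\pi$ is $\E(1+\mu Z)\log(1+\mu Z)=g(\mu)$. Given $\sigma$, the relative entropy is $g(1)=c$. The mutual information is the difference of the two.

(b) We may assume that $|\mu|<1$. Since $\E(1+\mu Z)\phi(Z)=0$,
$$\E[\phi(V)\mid\sigma]=\E_Z(1+\sigma Z)\phi(Z)=(\sigma-\mu)\,\E Z\phi(Z).$$
By the Cauchy-Schwarz inequality and the symmetry of $\pi$,
$$\big(\E Z\phi(Z)\big)^2\le\E\frac{Z^2}{1+\mu Z}\cdot\E(1+\mu Z)\phi(Z)^2
=\E\frac{Z^2}{1-\mu^2Z^2}\cdot\E\phi(V)^2\le\frac{\kappa}{1-\mu^2}\,\E\phi(V)^2.$$
Multiply by $\E(\sigma-\mu)^2=1-\mu^2$ and use $\kappa\le2c$.

(c) Given $\sigma$, the product $\sigma V$ has density $1+z$ with respect to $\pi$. So the mean of $\log(1+\sigma V)$ is $g(1)=c$. The inequality $x\ln^2x\le(x-1)^2$ for $x\ge0$ bounds the second moment by $\kappa/\ln^22\le2c/\ln2\le3c$. \qed

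\end{document}
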